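# What Is a Simulator Worth in PAC Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-dependent bounds for identifying an $\varepsilon$-optimal policy in a tabular Markov Decision Process (MDP) have been developed separately for learners that query a simulator and for learners that play episodes. The two kinds of lower bounds differ by a navigation constraint, whose cost has not been quantified in general. We determine how large this cost can be. On every episodic tabular MDP, with unknown transitions and at every confidence level, the optimal number of episodes is at most the geometric mean of the optimal number of simulator queries and the minimax rate. This holds up to logarithmic factors and an additive term of order $1/\varepsilon$, and it is tight. A simulator can therefore at most square the factor by which an instance improves on the worst case. At high confidence, a single polynomial-time online algorithm attains the bound with a universal constant. At constant confidence, we prove that no single algorithm attains it on all instances.

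## 1 Introduction

In Probably Approximately Correct Reinforcement Learning (PAC RL; Fiechter, 1994), a learner samples an unknown MDP until it can return a policy that is $\varepsilon$-optimal with probability $1-\delta$. With a *simulator*, or generative model, it samples any state-action pair it wants. *Online*, it plays whole episodes and must travel to the states it wants to observe.

With $S$ states, $A$ actions and horizon $H$, the worst-case number of episodes is of order
$$T_{\rm mm}:=\frac{SAH^3}{\varepsilon^2}\log(1/\delta)$$
(Domingues et al., 2021; Ménard et al., 2021). A simulator does not improve the dependence on $S$, $A$, $\varepsilon$ or $\delta$.

On a given MDP, however, a simulator can help in two ways. It samples a rare state at unit cost. It can also sample one of many random successor states repeatedly, while an online learner has to wait for that state to come back. Both advantages can be arbitrarily large.

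Al Marjani et al. (2021) set out to understand this difference and identified its source: online, the sampling proportions must satisfy *navigation constraints*. Al-Marjani, Tirinzoni and Kaufmann (2023a) proved an explicit lower bound with these constraints for episodic MDPs and any $\varepsilon\ge0$. These results describe the two settings by two optimization problems, without comparing their values. We address the remaining question:

> *By how much can a simulator reduce the optimal sample complexity of a given MDP?*

**Contributions.** Let $T_{\rm on}$ and $T_{\rm sim}$ be the optimal numbers of episodes and of queries on a given MDP. We prove that
$$T_{\rm on}\lesssim\sqrt{T_{\rm sim}\,T_{\rm mm}}\tag{1}$$
for every MDP and every confidence level, up to logarithms and a term of order $1/\varepsilon$ (Theorem 1). The leading term loses no power of $S$, $A$ or $H$, and the proof needs no formula for either complexity. The bound is attained over a whole range of values of $T_{\rm sim}$ (Theorem 2).

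We then give a polynomial-time online algorithm that satisfies (1) on all MDPs simultaneously once $\delta$ is small, with no logarithmic loss (Theorem 3 and Proposition 2). The restriction to small $\delta$ cannot be removed. At constant confidence, one simulator algorithm can beat every online algorithm by a factor of nearly $S$ (Theorem 4).

## 2 Preliminaries

An MDP $\mathcal M$ has a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$ and an initial state $s_1$. We write $x=(h,s,a)$ for a triplet, $\mathcal X$ for the set of triplets, and $K:=SAH$.

Playing $x$ produces an *outcome* $(R,s')\sim P_x$, made of a reward with mean $r_x$ and an independent next state. Rewards take values in a known finite set $\mathcal R$ with $\{0,1\}\subseteq\mathcal R\subset[0,1]$. For Bernoulli rewards, $|\mathcal R|=2$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/16]$, and
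$$L:=\log(1/\delta),\qquad \Lambda:=\log_2(64KH|\mathcal R|/\varepsilon).$$
The letter $c$ denotes a positive universal constant that may change between occurrences.

### 2.1 Gaps, variances, and state-action distributions

Let $V_h^\pi$ and $V^\star_h$ be the value function of a Markov policy $\pi$ and the optimal value function. We omit the subscript for the value at $s_1$. The gap of $\pi$ is $\Delta(\pi):=V^\star-V^\pi$. For $x$ at stage $h$, let
$$Y_x:=R+V^\star_{h+1}(s'),\qquad Q^\star_x:=P_xY_x,\qquad\sigma_x^2:=\mathrm{Var}_{P_x}(Y_x)\le H^2/4 .$$

Let $p^\pi_x$ be the probability that $\pi$ visits $x$. The vectors $p^\pi$ of stochastic Markov policies form a polytope $\Omega$ (Puterman, 1994). Sums with a visitation probability in the denominator range over the triplets that some policy reaches. We define
$$\Omega_\varepsilon:=\{\rho\in\Omega:\langle\rho,r\rangle\ge V^\star-\varepsilon\},\qquad D_x(\varepsilon):=\max_{\rho,\rho'\in\Omega_\varepsilon}(\rho_x-\rho'_x).$$
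The *spread* $D_x(\varepsilon)$ measures how much near-optimal policies disagree about visiting $x$. Shrinking a distribution towards that of an optimal policy shows that
$$D_x(\varepsilon)\le D_x(t\varepsilon)\le tD_x(\varepsilon)\qquad\text{for all }t\ge1.\tag{2}$$

### 2.2 Learning problem

A simulator algorithm adaptively queries triplets, and its stopping time $\tau$ counts queries. An online algorithm adaptively plays episodes, and $\tau$ counts episodes.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC if, on every MDP with the given $\mathcal S,\mathcal A,H,\mathcal R$, it stops and returns $\widehat\pi$ with $\Delta(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. We let $T_{\rm sim}(\mathcal M)$ and $T_{\rm on}(\mathcal M)$ be the infima of $\mathbb E_{\mathcal M}[\tau]$ over $(\varepsilon,\delta)$-PAC simulator and online algorithms, respectively.

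These two quantities are the best possible instance-dependent lower bounds. Our lower bounds allow stochastic outputs, and our algorithms return deterministic policies. Since $H$ queries simulate an episode, $T_{\rm sim}\le HT_{\rm on}$.

## 3 Episodes versus queries

### 3.1 General bound at any confidence level

**Theorem 1.** *For every MDP $\mathcal M$,*
$$T_{\rm on}(\mathcal M)\le c\,\Lambda^{10}\left(\sqrt{T_{\rm sim}(\mathcal M)\,T_{\rm mm}}+\frac{S^3A^2H^4|\mathcal R|}{\varepsilon}\,L\right).$$

If a simulator makes $\mathcal M$ easier than the worst case by a factor $g$, then to leading order $\mathcal M$ is also easier online by a factor $\sqrt g$. In particular, navigation alone never makes an easy instance as hard as the worst case. The conclusion also covers weaker forms of access, such as resets to visited states.

The proof is in Appendix A. It constructs an online algorithm that is PAC on all MDPs and uses $\mathcal M$ as untrusted advice. Section 4 studies what can be done without advice.

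### 3.2 Tightness

**Theorem 2.** *Let $S\ge8$, $A\ge2$, $H\ge3\log_2S+6$, and $\max\{100\varepsilon,(\varepsilon^2/K)^{1/3}\}\le q\le1$. There is an MDP $\mathcal M_q$ such that, for every $\delta$,*
$$\frac{q^2T_{\rm mm}}{c}\le T_{\rm sim}(\mathcal M_q)\le c\Big(1+\frac\Lambda L\Big)q^2T_{\rm mm},\qquad T_{\rm on}(\mathcal M_q)\ge\frac{q\,T_{\rm mm}}{c}.$$

Thus $T_{\rm on}\ge\sqrt{T_{\rm sim}T_{\rm mm}}/c$ on these instances when $L\ge\Lambda$. For larger $\delta$, the same holds up to a factor $\sqrt\Lambda$. The MDP $\mathcal M_q$ enters a worst-case instance with probability $q$ (Appendix D.1).

### 3.3 Interpreting the bound

The square root is easiest to see on the lower bound of Al-Marjani et al. (2023a) for unit-variance Gaussian rewards:
$$\mathcal C_{\rm LB}:=2\min_{\pi^\varepsilon}\min_{\rho\in\Omega}\max_\pi\sum_x\frac{(p^\pi_x-p_x^{\pi^\varepsilon})^2}{\rho_x\,(\Delta(\pi)-\Delta(\pi^\varepsilon)+\varepsilon)^2}.$$
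Here both policies are deterministic and $\Delta(\pi^\varepsilon)\le\varepsilon$. Let $\mathcal C_{\rm sim}$ be the same expression with $\rho$ ranging over all probability vectors on $\mathcal X$.

We need a weighted form of the argument of Kiefer and Wolfowitz (1960). Li et al. (2024), among others, use the unweighted form for exploration. The proof is in Appendix B.

**Lemma 1.** *Let $w\in\mathbb R_+^{\mathcal X}$ and $W:=\sum_xw_x>0$. Given the MDP, one can compute in polynomial time a policy $\mu$ such that $m:=2Wp^\mu$ is positive on reachable triplets and*
$$\sum_x\frac{w_x\rho_x}{m_x}\le1\qquad\text{for all }\rho\in\Omega.$$

**Proposition 1.** *For every MDP, $\mathcal C_{\rm LB}\le12\sqrt{\mathcal C_{\rm sim}\,K/\varepsilon^2}$.*

*Proof.* Let $(\pi^\varepsilon,\rho)$ attain $\mathcal C_{\rm sim}$, and set $n:=\mathcal C_{\rm sim}\rho/2$. For all $\pi$ and $x$,
$$|p^\pi_x-p_x^{\pi^\varepsilon}|\le\sqrt{n_x}\,(\Delta(\pi)+\varepsilon).$$
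Applying this to $\pi$ and to an optimal policy $\pi^\star$ gives $|p_x^\pi-p_x^{\pi^\star}|\le2\sqrt{n_x}(\Delta(\pi)+\varepsilon)$. Lemma 1 with $w_x=4\sqrt{n_x}/\varepsilon$ then yields
$$\sum_x\frac{(p_x^\pi-p_x^{\pi^\star})^2}{m_x(\Delta(\pi)+\varepsilon)^2}\le\sum_x\frac{w_x(p^\pi_x+p_x^{\pi^\star})}{2m_x}\le1 .$$
Hence $\mathcal C_{\rm LB}\le4W=16\sum_x\sqrt{n_x}/\varepsilon$, and Cauchy–Schwarz concludes. ∎

So $n_x$ queries can be traded for about $\sqrt{n_x}/\varepsilon$ episodes. A triplet that is hard to reach also has little influence on the value.

Proposition 1 only compares two lower bounds. Turning it into an algorithm through confidence intervals requires a union bound over policies, which loses a polynomial factor at moderate $\delta$. To prove Theorem 1, we instead group the triplets into disjoint blocks that one policy visits together, and run quadratic tests on random blocks. The number of blocks is limited both by the size of the MDP and by the simulator's budget. The geometric mean of these two limits pays for the tests.

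## 4 Towards a single efficient algorithm

### 4.1 Review of existing bounds

**PAC RL with a simulator.** Zanette et al. (2019) bound the number of queries in discounted MDPs by a sum of inverse squared value gaps. Al Marjani and Proutiere (2021) give a variational lower bound for exact identification. Worst-case separations between access models are known for other problems, including stochastic shortest paths (Chen et al., 2022) and agnostic policy learning (Krishnamurthy et al., 2025).

**PAC RL without a simulator.** PEDEL (Wagenmaker and Jamieson, 2022) and PERP (Narang et al., 2024) approach $\mathcal C_{\rm LB}$ by enumerating policies. Kone and Jamieson (2026) study asymptotic optimality for exact identification. To our knowledge, no general relation between $T_{\rm on}$ and $T_{\rm sim}$ such as (1) was known. Two earlier results come closest.

- Wagenmaker et al. (2022) bound the complexity of MOCA, up to horizon factors, by a sum of terms $1/(\varepsilon\cdot\text{gap})$ plus $\varepsilon^{-2}$ per near-optimal triplet. This resembles a geometric mean of *upper* bounds. It does not imply (1), since it is at least of minimax order on every $\mathcal M_q$.
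- PRINCIPLE (Al-Marjani et al., 2023b) also optimizes over near-optimal state-action distributions. The measure below is a centred, variance-weighted relative of its complexity. The centring and the variances are what allow a comparison with $T_{\rm sim}$ on every MDP.

### 4.2 SPREAD: a polynomial-time algorithm

Our complexity measure is
$$\mathcal C(\mathcal M,\varepsilon):=\frac1{\varepsilon^2}\sum_x\sigma_x^2D_x(\varepsilon).$$
The algorithm uses a version of it that is more stable under estimation errors. For an MDP $\mathcal M$ and a scale $e>0$, set $c_1:=10^4$ and
$$G_x(e):=\max_{\rho,\rho'\in\Omega_e}\big(\sqrt{\rho_x}-\sqrt{\rho'_x}\big)^2,\qquad w_x:=c_1\Big(\frac{\sigma_x^2G_x(e)}{e^2}+\frac{H^3}e\Big),\qquad B(\mathcal M,e):=2\sum_xw_x .$$
Each $G_x(e)$ is obtained from two linear programs. Let $\mu(\mathcal M,e)$ be the policy that Lemma 1 provides for these weights.

The *add-one estimate* of a distribution on $k$ symbols gives probability $(i+1)/(n+k)$ to a symbol seen $i$ times in $n$ draws. Set $\varepsilon_0:=\varepsilon/7$ and $\kappa:=K(S+|\mathcal R|)$.

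> **SPREAD.** For $j=1,2,\dots$, run a phase of $T_j:=\lceil40\cdot2^j(L+\kappa(j+\log\kappa))\rceil$ episodes.
>
> 1. Before episode $t$, form the MDP $\widehat{\mathcal M}_t$ of add-one estimates of all reward and transition distributions, using the earlier episodes of the phase. Let $\widehat\pi_t$ be a deterministic optimal policy of $\widehat{\mathcal M}_t$.
> 2. Let $e_t$ be the smallest $e\in\{2^i\varepsilon_0:i\ge0\}$ with $B(\widehat{\mathcal M}_t,e)\le2^j$. Play $\mu(\widehat{\mathcal M}_t,e_t)$.
> 3. Say that episode $t$ *endorses* $\pi$ if $e_t=\varepsilon_0$ and $\pi$ is $3\varepsilon_0$-optimal in $\widehat{\mathcal M}_t$. At the end of the phase, if some $\widehat\pi_t$ is endorsed by more than half of its episodes, return that policy.
> 4. Otherwise, if $2^j\ge144c_1K(H^2/\varepsilon_0^2+H^3/\varepsilon_0)$, return any deterministic policy.

Combining online estimation with a design computed from the current estimate follows Foster et al. (2021).

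**Theorem 3.** *SPREAD runs in time polynomial in $K$, $|\mathcal R|$, $1/\varepsilon$ and $L$, and never plays more than $2^{c\Lambda}L$ episodes. On every $\mathcal M$, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy after*
$$\tau\le c\Big(\mathcal C(\mathcal M,\varepsilon)+\frac{SAH^4}\varepsilon\Big)(L+\kappa\Lambda)$$
*episodes.*

The next proposition compares this guarantee with the best simulator algorithm for $\mathcal M$.

**Proposition 2.** *For every $\mathcal M$,*
$$\mathcal C(\mathcal M,\varepsilon)\,L\le4\sqrt{T_{\rm sim}(\mathcal M)\,T_{\rm mm}}+\frac{8SAH^2}{\varepsilon}L.$$

Both results are proved in Appendix C. When $L\ge\kappa\Lambda$, they give
$$\tau\le c\Big(\sqrt{T_{\rm sim}(\mathcal M)\,T_{\rm mm}}+\frac{SAH^4}{\varepsilon}L\Big)\qquad\text{on every }\mathcal M.$$
By Theorem 2, the leading term cannot be improved by more than a constant, even with unlimited computation.

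### 4.3 The constant-confidence regime

Theorem 1 holds at every $\delta$ but uses advice. Theorem 3 uses no advice but gives (1) only at small $\delta$. The two guarantees cannot be combined.

**Theorem 4.** *Let $H=A=2$, $\mathcal R=\{0,1\}$, $\delta=1/16$, $S$ large enough, and $\varepsilon\le1/S$. There is a set $\mathfrak F$ of MDPs with the following properties.*

1. *One $(\varepsilon,\delta)$-PAC simulator algorithm has $\mathbb E_{\mathcal M}[\tau]\le\Lambda^c/\varepsilon^2$ on all $\mathcal M\in\mathfrak F$.*
2. *Every $(\varepsilon,\delta)$-PAC online algorithm has $\mathbb E_{\mathcal M}[\tau]\ge S/(c\Lambda^2\varepsilon^2)$ on some $\mathcal M\in\mathfrak F$.*

On $\mathfrak F$, the geometric mean in (1) is only $\sqrt S/\varepsilon^2$ up to logarithms. The proof is in Appendix D.2.

## 5 Conclusion and perspective

To leading order in $1/\varepsilon$, a simulator can square the instance-dependent gain over the minimax rate, and it cannot do more. At high confidence, one efficient online algorithm secures the square root of the simulator's gain on every MDP.

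SPREAD is not instance-optimal, so it does not settle the computational question of Al-Marjani et al. (2023a). Our additive terms, which pay for checking the dynamics, are not optimized. We leave the following question open:

> *Does (1) hold with no additive term, up to horizon and logarithmic factors?*

# Appendix

**Notation.** When we compare a reference MDP $\mathcal M$ with another MDP $\mathcal M'$, the symbols $P',V',p',\sigma',\Delta',D'$ refer to $\mathcal M'$. We set
$$d_x:=\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2\le\sqrt2,\qquad\theta_x:=(P'_x-P_x)Y_x,$$
where $Y_x$ is defined in $\mathcal M$. For any function $f$ of the outcome with $|f|\le H$,
$$|(P'_x-P_x)f|\le2d_x\sqrt{P_xf^2}+Hd_x^2,\qquad\Big|\sqrt{P'_xf^2}-\sqrt{P_xf^2}\Big|\le Hd_x.\tag{3}$$
The first inequality follows from $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$. The second is the triangle inequality. Taking $f=Y_x-Q^\star_x$ gives
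$$|\theta_x|\le2\sigma_xd_x+Hd_x^2.\tag{4}$$
We say that $\mathcal M'$ is *close to $\mathcal M$ at scale $e$* if
$$\sum_x\rho_xd_x^2\le\eta_e:=\frac e{400H^2}\qquad\text{for all }\rho\in\Omega.$$

## A Proof of Theorem 1

Fix $\mathcal M$, a deterministic optimal policy $\pi^\star$, and an $(\varepsilon,\delta)$-PAC simulator algorithm with $\mathbb E_{\mathcal M}[\tau]\le T_{\rm sim}+1$. Let $N_x$ be its expected number of queries at $x$ under $\mathcal M$. Set $n_x:=4N_x/L$ and $|n|:=\sum_xn_x$.

Apply Lemma 1 with constant weights $1/\eta_\varepsilon$. This gives a policy $\mu$ and a vector $m=(2K/\eta_\varepsilon)p^\mu$ with
$$\sum_x\rho_x/m_x\le\eta_\varepsilon\qquad\text{for all }\rho\in\Omega.\tag{5}$$
Define
$$\mathcal U:=\{\rho-\rho':\rho,\rho'\in\Omega_\varepsilon\},\quad\mathcal X_1:=\{x:\sigma_x^2m_x\ge4H^2\},\quad\mathcal X_+:=\{x\in\mathcal X_1:n_x>m_x\}.$$
Let $\mathcal M'$ be the actual environment, and consider the condition
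$$\sum_xm_xd_x^2\le\gamma^2,\qquad\gamma:=1/256.\tag{6}$$
Under (6), $\mathcal M'$ is close to $\mathcal M$ at scale $\varepsilon$, by (5). Moreover, $m_x\ge16$ on $\mathcal X_1$, so (4) and (6) give
$$Hd_x\le\sigma_x\quad\text{and}\quad|\theta_x|\le3\sigma_xd_x\le\sigma_x\qquad\text{for all }x\in\mathcal X_1.\tag{7}$$

*Proof of Theorem 1.* Suppose that (6) holds and $\Delta'(\pi^\star)>\varepsilon$. By Lemma 6, some $u\in\mathcal U$ has $\langle u,\theta\rangle>\varepsilon/8$. We show that half of this amount comes from $\mathcal X_+$.

For reachable $x\notin\mathcal X_1$, (4) and (6) give $|\theta_x|\le5\gamma H/m_x$. By (5), these triplets contribute at most $10\gamma H\eta_\varepsilon\le\gamma\varepsilon$.

On $\mathcal X_1\setminus\mathcal X_+$ we have $n_x\le m_x$. By (7), Cauchy–Schwarz and Lemma 2(ii), these triplets contribute at most
$$3\Big(\sum_{\mathcal X_1\setminus\mathcal X_+}\frac{\sigma_x^2u_x^2}{m_x}\Big)^{1/2}\Big(\sum_xm_xd_x^2\Big)^{1/2}\le15\gamma\varepsilon .$$
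Since $16\gamma=1/16$, we conclude that
$$\sum_{x\in\mathcal X_+}|u_x\theta_x|>\varepsilon/16\qquad\text{for some }u\in\mathcal U.\tag{8}$$

Run the tests of Lemmas 3 and 4, and accept if both accept. If $\mathcal M'=\mathcal M$, this accepts with probability at least $0.8$. If $\Delta'(\pi^\star)>\varepsilon$, it rejects with probability at least $0.8$. A majority vote over $O(L+\Lambda)$ repetitions reduces both error probabilities to $\delta2^{-c\Lambda}$.

On acceptance, return $\pi^\star$. Otherwise, run SPREAD with risk $\delta/2$; the proof of Theorem 3 does not use Theorem 1. The resulting algorithm is $(\varepsilon,\delta)$-PAC. On $\mathcal M$, the call to SPREAD costs $O(1)$ episodes in expectation. Hence
$$T_{\rm on}\le c\,L\Lambda^{10}\Big(\frac{H\sqrt{K|n|}}\varepsilon+\frac{K^2H^2S|\mathcal R|}\varepsilon\Big).$$
It remains to substitute $|n|\le4(T_{\rm sim}+1)/L$. ∎

### A.1 The change-of-measure argument

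**Lemma 2.** *For any $(\varepsilon,\delta)$-PAC simulator algorithm with $\mathbb E_{\mathcal M}[\tau]<\infty$, the vector $n=4N/L$ satisfies*

(i) $\ \sigma_x^2D_x(\varepsilon)\le4\varepsilon(\sigma_x\sqrt{n_x}+2H)$ *for all $x$;*

(ii) $\ \displaystyle\sum_{x\in\mathcal X_1}\frac{\sigma_x^2u_x^2}{n_x\vee m_x}\le25\varepsilon^2$ *for all $u\in\mathcal U$.*

*Proof.* For $\lambda\in\mathbb R^{\mathcal X}$ with $\|\lambda\|_\infty\le1/(2H)$, define $\mathcal M^\lambda$ as follows. At $x$, multiply the reward probabilities by $1+\lambda_x(R-r_x)$, and the transition probabilities by $1+\lambda_x(V^\star_{h+1}(s')-P_xV^\star_{h+1})$.

Then $\theta_x=\lambda_x\sigma_x^2$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we also have
$$d_x^2\le\mathrm{KL}(P_x,P_x^\lambda)\le\lambda_x^2\sigma_x^2.$$

We claim that
$$\sum_xn_x\lambda_x^2\sigma_x^2<1\ \Longrightarrow\ \mathcal M^\lambda\text{ and }\mathcal M^{-\lambda}\text{ have a common }\varepsilon\text{-optimal policy}.\tag{9}$$
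Suppose they have none. Then, for one of the two signs, the event "the algorithm stops and its output is not $\varepsilon$-optimal in $\mathcal M^{\pm\lambda}$" has probability at least $1/2$ under $\mathcal M$. It has probability at most $\delta$ under $\mathcal M^{\pm\lambda}$.

The quantity $\sum_xN_x\mathrm{KL}(P_x,P_x^{\pm\lambda})$ is at least the binary relative entropy between these two probabilities. This is Lemma 1 of Kaufmann et al. (2016), applied to $\tau\wedge t$ with $t\to\infty$. That entropy is at least $\frac12\log\frac1{4\delta}\ge L/4$, which proves (9).

Below, $V_\pm$ denotes values in $\mathcal M^{\pm\lambda}$, and $\pi$ is the common policy given by (9).

(i) Let $\lambda$ be supported on $x$, with $\lambda_x=1/(\sigma_x\sqrt{n_x}+2H)$. The value of any fixed policy is affine in $\lambda_x$, so
$$V^\star_++V^\star_-\le2V^\pi+2\varepsilon\le2V^\star+2\varepsilon.$$
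Let $\pi^+$ and $\pi^-$ maximize and minimize $p_x^\pi$ among the $\varepsilon$-optimal policies of $\mathcal M$. We may assume that they act optimally after the stage of $x$. Then
$$V_+^{\pi^+}+V_-^{\pi^-}\ge2V^\star-2\varepsilon+\lambda_x\sigma_x^2D_x(\varepsilon).$$
Comparing the two displays gives $\lambda_x\sigma_x^2D_x(\varepsilon)\le4\varepsilon$.

(ii) Let $\lambda$ be supported on $\mathcal X_1$, with $\sum_x(n_x\vee m_x)\lambda_x^2\sigma_x^2<1$. The definition of $\mathcal X_1$ gives $\|\lambda\|_\infty\le1/(2H)$. By (5), both $\mathcal M^{\pm\lambda}$ are close to $\mathcal M$ at scale $\varepsilon$. Lemma 5(a) applied to $\pi$ gives
$$V^\star_++V^\star_-\le2\varepsilon+2V^\pi+\frac{\Delta(\pi)+\varepsilon}8\le2V^\star+\frac{17}8\varepsilon .$$
Applied to the two policies that define $u$, the same lemma gives
$$V^\star_++V^\star_-\ge2V^\star-2\varepsilon-\frac\varepsilon4+\sum_xu_x\lambda_x\sigma_x^2 .$$
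Thus $\sum_xu_x\lambda_x\sigma_x^2\le5\varepsilon$. Taking the supremum over $\lambda$ proves (ii). ∎

### A.2 A coarse test

In this subsection and the next, we view the successive outcomes at each $x$ as an i.i.d. sequence drawn in advance, independently across triplets. Each test computes a statistic from prefixes of fixed lengths. It rejects if it has not observed these prefixes in full.

**Lemma 3.** *There is an online test with at most $c\Lambda K^2H^2S|\mathcal R|/\varepsilon$ episodes that accepts with probability at least $0.9$ if $\mathcal M'=\mathcal M$, and rejects with probability at least $0.9$ if (6) fails.*

*Proof.* Let $\mathcal X_0:=\{x:m_x\ge\gamma^2/(4K)\}$. The other triplets contribute at most $\gamma^2/2$ to the sum in (6). For two families of outcome distributions, define the Euclidean distance
$$\mathrm{dist}(P,P')^2:=\sum_{x\in\mathcal X_0}m_x\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2^2.$$

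Let $\Gamma:=c\Lambda KS|\mathcal R|$ with $c$ large, and $\ell_x:=\lceil\Gamma m_x\rceil$. Play $\mu$ for $\lceil8\Gamma K/\eta_\varepsilon\rceil$ episodes. For $x\in\mathcal X_0$, let $\widetilde P_x$ be the empirical law of the first $\ell_x$ outcomes. Accept if they were all observed and $\mathrm{dist}(\widetilde P,P)\le\gamma/4$.

Under $\mathcal M$, the expected number of visits to $x\in\mathcal X_0$ is at least $4\Gamma m_x\ge\max\{2\ell_x,8\Lambda\}$. By a Chernoff bound, all prefixes are observed with probability at least $1-Ke^{-\Lambda}\ge63/64$.

The squared Hellinger distance is at most the $\chi^2$ divergence. Hence, under any $\mathcal M'$,
$$\mathbb E\,\mathrm{dist}(\widetilde P,P')^2\le\sum_{x\in\mathcal X_0}\frac{m_xS|\mathcal R|}{\ell_x}\le\frac{\gamma^2}{400}.$$
So $\mathrm{dist}(\widetilde P,P')\le\gamma/4$ with probability at least $24/25$. If (6) fails, then $\mathrm{dist}(P,P')>\gamma/\sqrt2$, and the triangle inequality forces rejection on this event. ∎

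### A.3 A block test

The next proof combines quadratic tests (see Ingster and Suslina, 2003) with Levin's strategy of spreading work over dyadic scales (see Goldreich, 2014).

**Lemma 4.** *There is an online test with at most $c\Lambda^9H(\sqrt{K|n|}+K^2)/\varepsilon$ episodes that accepts with probability at least $0.9$ if $\mathcal M'=\mathcal M$, and rejects with probability at least $0.8$ if (6) and (8) hold.*

*Proof.* For $x\in\mathcal X_+$ and $u\in\mathcal U$, set
$$y_x(u):=\sigma_x|u_x|/\varepsilon,\qquad t_x:=|\theta_x|/\sigma_x.$$
Let $\mathcal Y$ be the set of numbers $2^i/(32K)$, $i\ge0$, that are at most $H/\varepsilon$. Then $|\mathcal Y|\le\Lambda$.

**Step 1: two packing bounds.** A *$(y,k)$-block* is a set $Z\subseteq\mathcal X_+$ of size $k$ such that a single $u\in\mathcal U$ has $y_x(u)\ge y$ for all $x\in Z$. For each $y\in\mathcal Y$ and each power of two $k\le K$, fix a maximal family of disjoint $(y,k)$-blocks. Let $J=J(y,k)$ be its size.

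Disjointness gives $Jk\le K$. By Lemma 2(ii), each block has $\sum_{x\in Z}1/n_x\le25/y^2$. Cauchy–Schwarz then gives $\sum_{x\in Z}n_x\ge k^2y^2/25$, so $Jk^2y^2\le25|n|$. The geometric mean of the two bounds is
$$Jk^{3/2}y\le5\sqrt{K|n|}.\tag{10}$$

**Step 2: testing one block.** Let $Z$ be a $(y,k)$-block with witness $u=\rho-\rho'$, and let $b\ge1$ be an integer. In $\mathcal M$, the policy with distribution $(\rho+\rho')/2$ visits each $x\in Z$ with probability at least $|u_x|/2\ge\varepsilon y/H$.

Play this policy for $\lceil(4b+8\Lambda)H/(\varepsilon y)\rceil$ episodes. Under $\mathcal M$, every $x\in Z$ is then visited at least $2b$ times, with probability at least $63/64$.

Let $A_x$ and $\widetilde A_x$ be the sums of $(Y_x-Q^\star_x)/(\sigma_x\sqrt b)$ over the first and the second batch of $b$ outcomes. Accept if all batches were observed and
$$\Phi:=\sum_{x\in Z}A_x\widetilde A_x\le5\sqrt k.$$
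Under $\mathcal M$, $\Phi$ has mean $0$ and variance $k$. The test therefore rejects with probability at most $1/25+1/64<0.1$.

Under (6), the variances of $A_x$ and $\widetilde A_x$ are at most $4$, by (3) and (7). So $\Phi$ has mean $s:=b\sum_{x\in Z}t_x^2$ and variance at most $16k+8s$. If $s\ge256\sqrt k$, Chebyshev's inequality shows that the test accepts with probability less than $0.1$.

We take a majority over $O(\Lambda)$ repetitions. This reduces both error probabilities to $1/(40K\Lambda^3)$.

**Step 3: the full test and its cost.** For each $(y,k)$ and each power of two $j\le J$, draw $\lceil3J/j\rceil$ blocks independently and uniformly from the family. Test each of them with
$$b:=\lceil2^{22}\Lambda^5jy^2k^{3/2}\rceil.$$
Accept if all these tests accept.

There are at most $\Lambda^3$ triples $(y,k,j)$, and hence at most $4K\Lambda^3$ tests. So $\mathcal M$ is accepted with probability at least $0.9$. By (10) and $y\ge1/(32K)$, one triple costs at most
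$$c\Lambda\cdot\frac Jj\cdot\big(\Lambda^5jy^2k^{3/2}+\Lambda\big)\frac H{\varepsilon y}\le\frac{c\Lambda^6H}\varepsilon\big(\sqrt{K|n|}+K^2\big)$$
episodes.

**Step 4: power.** We use the following fact twice. For any $z_1\ge\dots\ge z_\ell\ge0$ with $\ell\le K$, some power of two $j\le\ell$ satisfies $jz_j\ge\sum_iz_i/\Lambda$. To see it, group the indices into the intervals $[j,2j)$.

Assume (6) and (8), so that $\sum_{\mathcal X_+}y_x(u)t_x>1/16$. By (7), $t_x\le1$. Triplets with $y_x(u)<1/(32K)$ thus contribute at most $1/32$. Hence, for some $y\in\mathcal Y$,
$$\sum_{x:\ y\le y_x(u)<2y}t_x>\frac1{64\Lambda y}.$$
By the fact above, there are a power of two $k'$ and a $(y,k')$-block $Z^*$ on which $t_x\ge1/(64\Lambda^2yk')$. Let $k:=\lceil k'/2\rceil$. Then $t_x\ge1/(2^7\Lambda^2yk)$ on $Z^*$.

Every $k$-subset of $Z^*$ is a $(y,k)$-block. By maximality, at most $k-1$ elements of $Z^*$ lie outside the blocks of the chosen family. At least $k$ elements therefore lie inside them.

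Applying the fact again, there is a power of two $j\le J$ such that $j$ blocks of the family each contain at least $k/(\Lambda j)$ elements of $Z^*$. For each of these blocks,
$$s\ge2^{22}\Lambda^5jy^2k^{3/2}\cdot\frac k{\Lambda j}\cdot\frac1{2^{14}\Lambda^4y^2k^2}=256\sqrt k .$$
One of them is drawn with probability at least $1-e^{-3}$, and its test rejects with probability at least $0.9$. ∎

## B Design and perturbation results

### B.1 Proof of Lemma 1

Let $a\in\Omega$ be the average of $K$ distributions, one maximizing each coordinate. Then $\rho_x\le Ka_x$ for all $\rho\in\Omega$. For $\zeta\in\Omega$, set
$$\bar\zeta:=\frac{a+3\zeta}4,\qquad F(\zeta):=\sum_{x\text{ reachable}}\frac{w_x}W\log\bar\zeta_x.$$
The range of $F$ has length at most $\log(4K)$. Its second derivative along any segment of $\Omega$ is at least $-9K^2$.

The derivative of $F$ at $\zeta$ towards $\rho$ is
$$\frac34\sum_x\frac{w_x}{W}\cdot\frac{\rho_x-\zeta_x}{\bar\zeta_x}.$$
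Dynamic programming maximizes it over $\rho\in\Omega$. If the maximum exceeds $1/2$, a Frank–Wolfe step of size $1/(18K^2)$ increases $F$ by at least $1/(72K^2)$.

After at most $72K^2\log(4K)$ steps, the maximum is therefore at most $1/2$. Since $\frac34\zeta_x\le\bar\zeta_x$, this gives $\sum_xw_x\rho_x/\bar\zeta_x\le2W$ for all $\rho\in\Omega$. Take $\mu$ with $p^\mu=\bar\zeta$. ∎

### B.2 Close MDPs

We use the value-difference identity
$$V'^\pi_h(s)-V^\pi_h(s)=\mathbb E^\pi_{\mathcal M}\Big[\sum_{l\ge h}(P'_{x_l}-P_{x_l})(R+V'^\pi_{l+1})\,\Big|\,s_h=s\Big],\tag{11}$$
which follows by subtracting the two Bellman equations.

**Lemma 5.** *Let $\mathcal M'$ be close to $\mathcal M$ at scale $e$, and let $\eta=\eta_e$. For all $\pi$ and $x$,*

(a) $\ |V'^\pi-V^\pi-\langle p^\pi,\theta\rangle|\le(\Delta(\pi)+e)/16$;

(b) $\ \big|\sqrt{p'^\pi_x}-\sqrt{p^\pi_x}\big|\le\sqrt{H\eta}$;

(c) $\ p_x^\pi(\sigma_x^2-3\sigma_x'^2)\le6H^3\eta$.

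*Proof.* All expectations are under $\mathcal M$. Let $U_h$ be the optimal value function of $\mathcal M$ for the rewards $d_x^2$. Closeness gives $\mathbb E^\pi[U_h(s_h)]\le\eta$.

Total variation is at most $d_x$, so each term of (11) is at most $Hd_{x_l}$ in absolute value. By Cauchy–Schwarz,
$$(V_h'^\pi-V_h^\pi)^2\le H^3U_h,\qquad\text{and hence}\qquad(V_h'^\star-V_h^\star)^2\le H^3U_h.\tag{12}$$

(a) Let $f_h:=V_h'^\pi-V_h^\star$. By (11), the expression to bound is $\sum_xp_x^\pi(P'_x-P_x)f_{h+1}$. By (3) and Cauchy–Schwarz, its absolute value is at most
$$2\sqrt\eta\,\Big(\sum_h\mathbb E^\pi[f_h(s_h)^2]\Big)^{1/2}+H\eta.$$
We have $0\le V^\star_h-V_h^\pi\le H$ and $\mathbb E^\pi[(V_h^\star-V^\pi_h)(s_h)]\le\Delta(\pi)$. With (12) and Minkowski's inequality, the square root is at most $H^2\sqrt\eta+H\sqrt{\Delta(\pi)}$. The total is at most
$$2H\sqrt{\eta\Delta(\pi)}+3H^2\eta\le\frac{\Delta(\pi)+e}{20}+\frac{3e}{400}\le\frac{\Delta(\pi)+e}{16}.$$

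(b) Let $a_h$ be the Euclidean distance between $\sqrt{p^\pi}$ and $\sqrt{p'^\pi}$ restricted to stage $h$. Then $a_1=0$. The triangle and data-processing inequalities give
$$a_{h+1}\le a_h+\Big(\sum_{x\text{ at stage }h}p_x^\pi d_x^2\Big)^{1/2}.$$
Summing and applying Cauchy–Schwarz yields $a_h\le\sqrt{H\eta}$.

(c) The standard deviation is a seminorm. With (3) and (12), this gives
$$\sigma_x\le\sigma'_x+Hd_x+\sqrt{H^3P_xU_{h+1}}.$$
Square this inequality, and use $p_x^\pi d_x^2\le\eta$ and $p^\pi_xP_xU_{h+1}\le\eta$. ∎

**Lemma 6.** *Suppose that $\mathcal M'$ is close to $\mathcal M$ at scale $e$, and that $\langle\rho-\rho',\theta\rangle\le e/8$ for all $\rho,\rho'\in\Omega_e$. Then, for every $\pi$,*
$$\Delta'(\pi)\le2\Delta(\pi)+e\qquad\text{and}\qquad\Delta(\pi)\le2\Delta'(\pi)+e.\tag{13}$$

*Proof.* Let $\pi^\star$ be optimal in $\mathcal M$. The point $p^{\pi^\star}+\frac e{\Delta(\pi)+e}(p^\pi-p^{\pi^\star})$ lies in $\Omega_e$. Hence $|\langle p^\pi-p^{\pi^\star},\theta\rangle|\le(\Delta(\pi)+e)/8$. Lemma 5(a), applied to $\pi$ and $\pi^\star$, gives
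$$|V'^{\pi^\star}-V'^\pi-\Delta(\pi)|\le(\Delta(\pi)+e)/4 .$$
Taking $\pi$ optimal in $\mathcal M'$ shows that $\Delta'(\pi^\star)\le e/4$. Therefore every $\pi$ satisfies
$$\tfrac34\Delta(\pi)-\tfrac e4\le\Delta'(\pi)\le\tfrac54\Delta(\pi)+\tfrac e2,$$
which implies (13). ∎

## C SPREAD

### C.1 Proof of Theorem 3

The proof rests on the following property of the exploration policy.

**Lemma 7.** *Let $I$ be the squared Hellinger distance $\|\sqrt{\mathbb P}-\sqrt{\mathbb P'}\|_2^2$ between the laws of one episode of $\mu=\mu(\mathcal M,e)$ in $\mathcal M$ and in $\mathcal M'$. If $I\le1/B(\mathcal M,e)$, then (13) holds and*
$$B(\mathcal M,e)\le36c_1\big(\mathcal C(\mathcal M',e)+KH^3/e\big).$$

*Proof.* Let $B=B(\mathcal M,e)$ and $m=Bp^\mu$. By Lemma 1,
$$\rho_x\le\frac{m_x}{w_x}\le\frac{e\,m_x}{c_1H^3}\qquad\text{for all }\rho\in\Omega.\tag{14}$$

Let $g_x$ be the sum of $\sqrt{\mathbb P(z)\mathbb P'(z)}$ over the partial trajectories $z$ that end by playing $x$. The total mass of $g$ is $1$ at stage $1$. It decreases by $\sum g_xd_x^2/2$ across each stage, and equals $1-I/2$ at the end of the episode. Hence $\sum_xg_xd_x^2=I$.

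The numbers $p_x^\mu+p_x'^\mu-2g_x$ are nonnegative and sum to at most $I$ at each stage. On the set $\mathcal B:=\{x:g_x<p^\mu_x/4\}$ they are at least $p_x^\mu/2$. Since $BI\le1$, we obtain
$$\sum_{x\in\mathcal B}m_x\le2H,\qquad\sum_{x\notin\mathcal B}m_xd_x^2\le4.$$
Thus $\sum_xm_xd_x^2\le8H$. By (14), $\mathcal M'$ is close to $\mathcal M$ at scale $e$.

Let $u=\rho-\rho'$ with $\rho,\rho'\in\Omega_e$. Then $u_x^2\le2G_x(e)(\rho_x+\rho'_x)$, so Lemma 1 gives $\sum_x\sigma_x^2u_x^2/m_x\le4e^2/c_1$. We use $|\theta_x|\le H$ on $\mathcal B$ and (4) elsewhere. With (14) and Cauchy–Schwarz,
$$\langle u,\theta\rangle\le\frac{2e}{c_1}+\frac{8e}{\sqrt{c_1}}+\frac{4e}{c_1}\le\frac e8 .$$
Lemma 6 now gives (13).

By (13), the two policies attaining $G_x(e)$ are $3e$-optimal in $\mathcal M'$. Lemma 5(b) and (2) give
$$G_x(e)\le2D'_x(3e)+8H\eta_e\le6D'_x(e)+8H\eta_e.$$
Since $G_x(e)\le\max_\pi p_x^\pi$, Lemma 5(c) yields
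$$\sigma_x^2G_x(e)\le3\sigma_x'^2G_x(e)+6H^3\eta_e\le18\sigma_x'^2D'_x(e)+He.$$
Summing over $x$ proves the bound on $B$. ∎

*Proof of Theorem 3.* Now let $\mathcal M$ be the true MDP. Fix a phase $j$. Let $I_t$ be the squared Hellinger distance between the laws of episode $t$ in $\mathcal M$ and in $\widehat{\mathcal M}_t$. Let $Z_t$ be the likelihood of that episode under $\widehat{\mathcal M}_t$ divided by its likelihood under $\mathcal M$.

**Estimation.** Given the past, $\sqrt{Z_t}$ has mean $1-I_t/2\le\exp(-I_t/2)$. So $\prod_t\sqrt{Z_t}\exp(I_t/2)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta2^{-j}$,
$$\sum_tI_t\le-\sum_t\log Z_t+2L+2j .$$

On any sequence of $n$ symbols from an alphabet of size $k$, the product of the add-one predictions is at least $(n+1)^{-k}$ times the likelihood under any fixed distribution. Indeed, this product is the reciprocal of $\binom{n+k-1}{k-1}$ times the multinomial coefficient of the sequence.

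Each triplet is visited at most once per episode, so $-\sum_t\log Z_t\le\kappa\log(1+T_j)$. The choice of $T_j$ then gives
$$\sum_tI_t\le10\big(L+\kappa(j+\log\kappa)\big)\le2^{-j}T_j/4.$$
With probability at least $1-\delta$, this holds in all phases. We work on that event.

Call episode $t$ *good* if $I_t\le2^{-j}$. At least three quarters of the episodes of each phase are good. For a good episode, Lemma 7 applies with reference $\widehat{\mathcal M}_t$ and scale $e_t$.

**Correctness.** A policy returned in step 3 is endorsed by some good episode. By (13), its true gap is at most $2\cdot3\varepsilon_0+\varepsilon_0=\varepsilon$.

**Stopping.** Let $B^*:=144c_1(\mathcal C(\mathcal M,\varepsilon_0)+KH^3/\varepsilon_0)$, and consider the first phase with $2^j\ge B^*$. Step 4 does not stop the algorithm in an earlier phase.

By (2), $\mathcal C(\mathcal M,e)$ is nonincreasing in $e$. If a good episode had $e_t>\varepsilon_0$, Lemma 7 would give
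$$B(\widehat{\mathcal M}_t,e_t/2)\le4B(\widehat{\mathcal M}_t,e_t)\le B^*\le2^j,$$
contradicting the minimality of $e_t$. So all good episodes have $e_t=\varepsilon_0$.

For good $t$, (13) gives $\Delta(\widehat\pi_t)\le\varepsilon_0$. By (13) again, every good episode endorses $\widehat\pi_t$. The algorithm therefore returns in step 3 of this phase at the latest.

We have $2^j\le2B^*$ and $j+\log\kappa\le c\Lambda$. Also, $\mathcal C(\mathcal M,\varepsilon_0)\le49\,\mathcal C(\mathcal M,\varepsilon)$. Summing the phase lengths proves the bound on $\tau$.

**Computation.** Step 4 caps the number of episodes at $2^{c\Lambda}L$. Each episode requires $O(K\Lambda)$ linear programs and one call to Lemma 1. Step 3 requires $T_j^2$ policy evaluations. ∎

### C.2 Proof of Proposition 2

Sum Lemma 2(i) over $x$. Using $\sigma_x\le H/2$ and Cauchy–Schwarz,
$$\mathcal C(\mathcal M,\varepsilon)\le\frac{2H\sqrt{K|n|}}\varepsilon+\frac{8KH}\varepsilon .$$
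Substitute $|n|=4\mathbb E_{\mathcal M}[\tau]/L$, multiply by $L$, and take the infimum over simulator algorithms. ∎

## D Hard instances

### D.1 Proof of Theorem 2

We place the construction of Domingues et al. (2021) behind a transition of probability $q$. Let $H_0:=\lfloor H/3\rfloor\ge H/4$. Let $\ell\ge S/8$ be the largest power of two with $2\ell+3\le S$.

- In $s_1$, action 1 pays $1$ and the other actions pay $0$. At stage 1, every action leads to $s_{\rm wait}$ with probability $q$, and otherwise stays in $s_1$. At later stages, every action stays in $s_1$.
- In $s_{\rm wait}$, action 1 stays in place at stages $h\le H_0$. Every other choice leads to the root of a complete binary tree with $\ell$ leaves.
- At an inner node, action 1 moves left and the other actions move right.
- At a leaf, every action leads to $s_{\rm good}$ or $s_{\rm bad}$ with equal probabilities.
- These two states and all unused states are absorbing. The state $s_{\rm good}$ pays $1$ during the last $H_0$ stages.

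All other rewards are $0$. The condition on $H$ ensures that $s_{\rm good}$ is always entered in time to collect $H_0$. The policy $\pi^\star$ that always plays action 1 is optimal from every state at every stage.

**Lower bounds.** There are $\ell AH_0\ge K/32$ reachable leaf triplets. Each has $\sigma_x=H_0/2\ge H/8$ and $D_x(\varepsilon)=q$. Since $q\ge100\varepsilon$ and $H\ge15$, we have $\sigma_x^2q\ge16H\varepsilon$.

Lemma 2(i) then gives $\sqrt{n_x}\ge\sigma_xq/(8\varepsilon)$. Any PAC algorithm thus samples leaf triplets at least $q^2T_{\rm mm}/c$ times in expectation. This bounds $T_{\rm sim}$ from below.

An episode visits one leaf triplet with probability $q$, and none otherwise. An online algorithm therefore has $q\,\mathbb E[\tau]\ge q^2T_{\rm mm}/c$.

**Upper bound.** Let $\alpha:=\varepsilon/(4q)$. Call a triplet *random* if its state is a leaf, or if it is at stage 1 in $s_1$. All other triplets have a deterministic outcome in $\mathcal M_q$. Consider the following conditions on $\mathcal M'$.

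1. The total variation between $P_x$ and $P'_x$ is at most $\alpha/(4H)$ on random triplets, and at most $\alpha/(2H^2)$ elsewhere.
2. Action 1 leaves $s_1$ with probability at most $3q/2$ at stage 1, and at most $q/(2H)$ at each later stage.

A trajectory of $\mathcal M_q$ contains at most two random triplets. By condition 1 and (11), all values and action values differ by at most $\alpha$ between the two MDPs.

Since $2\alpha<1$, action 1 remains optimal in $s_1$. From any other state, $\pi^\star$ loses at most $2\alpha$. By condition 2, it leaves $s_1$ with probability at most $2q$. Hence $\Delta'(\pi^\star)\le4q\alpha=\varepsilon$.

Let $L':=c(L+\Lambda)$. A simulator can distinguish $\mathcal M_q$ from any MDP that violates these conditions, with error probability $\delta2^{-c\Lambda}$, as follows.

- Query each deterministic triplet $O(H^2L'/\alpha)$ times, and reject on any unexpected outcome.
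- Query each random triplet $O(H^2L'/\alpha^2)$ times. Reject if the frequency of an expected outcome is off by more than $\alpha/(16H)$. Hoeffding's inequality bounds the error.
- Query action 1 in $s_1$ a further $O(HL'/q)$ times per stage. Reject if the exit frequency exceeds $5q/4$ at stage 1, or if there is any later exit. A multiplicative Chernoff bound controls the error.

Return $\pi^\star$ on acceptance, and otherwise simulate SPREAD with risk $\delta/2$. This algorithm is $(\varepsilon,\delta)$-PAC. Its expected number of queries on $\mathcal M_q$ is at most
$$cL'\big(KH^2q^2/\varepsilon^2+H^2/q\big).$$
The first term dominates because $q^3\ge\varepsilon^2/K$. ∎

### D.2 Proof of Theorem 4

We use moment matching (Lepski et al., 1999) in the following form (Cai and Low, 2011, Lemma 1, with Bernstein's estimate). For every even $k$, there are two symmetric probability measures on $[-1,1]$ that have the same first $k$ moments and whose first absolute moments differ by at least $1/(ck)$.

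Let $k$ be the smallest even integer with $2^k\ge100S$. Rescale the two measures to measures $\nu_0,\nu_1$ on $[-\alpha,\alpha]$, with $\alpha\le ck\varepsilon$, so that the means of $\xi^+:=\max(\xi,0)$ are $v-6\varepsilon$ and $v+6\varepsilon$ for some $v\in[0,\alpha]$.

For $\xi\in[-\alpha,\alpha]^{S-1}$, define $\mathcal M_\xi$ as follows.

- At stage 1, rewards are zero. Action 1 stays in $s_1$, and action 2 leads to a uniformly random state $s\ne s_1$.
- At stage 2, both actions in $s_1$ have mean reward $1/2+v$. In $s\neq s_1$, the two actions have mean rewards $1/2+\xi_s$ and $1/2$.

All unspecified transitions lead to $s_1$. Let $\mathfrak F$ consist of the $\mathcal M_\xi$ for which the average of $\xi_s^+$ is at most $v-5\varepsilon$.

**Online lower bound.** Draw the $\xi_s$ independently from $\nu_i$. By Chebyshev's inequality, for large $S$ the average of $\xi_s^+$ is within $\varepsilon$ of its mean with probability at least $0.99$. On that event, an $\varepsilon$-optimal policy starts with action 1 with probability above $1/2$ if $i=0$, and below $1/2$ if $i=1$.

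Let $b:=\lfloor1/(16\alpha^2)\rfloor$, and encode $b$ rewards of mean $1/2+\xi_s$ by signs $z\in\{\pm1\}^b$. Their density with respect to the uniform law is $\prod_l(1+2\xi_sz_l)$. By orthonormality of the monomials in $z$, the total variation between the two mixtures is at most
$$\frac12\Big(\sum_{j>k}\binom bj4^j(2\alpha^j)^2\Big)^{1/2}\le\Big(\sum_{j>k}4^{-j}\Big)^{1/2}\le2^{-k}.$$
Over all states together, it is at most $0.01$.

Let $T:=\lfloor b(S-1)/2\rfloor$. Among the first $T$ successors of action 2, no state appears more than $b$ times, except with probability $Se^{-b/6}\le0.01$. The laws of the first $T$ episodes under the two priors are therefore within total variation $0.03$.

Suppose that a PAC online algorithm has $\mathbb E_{\mathcal M}[\tau]\le T/10$ on all of $\mathfrak F$. Consider the event that it stops within $T$ episodes and its output favours action 1. This event has probability above $0.8$ under $\nu_0$ and below $0.1$ under $\nu_1$, a contradiction. Finally, $T\ge S/(c\Lambda^2\varepsilon^2)$.

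**Simulator upper bound.** We use a multi-scale form of sparse sampling (Kearns et al., 2002) to certify the policy $\pi_1$ that always plays action 1. This policy is optimal on $\mathfrak F$. Each estimate and check below is run with error probability $2^{-c\Lambda}$, and $\widetilde O$ hides powers of $\Lambda$.

Consider an arbitrary $\mathcal M'$. Fix a first action $a$, and let $X:=V_2'^\star(s')-1/2$ for its random successor $s'$. At a given successor, $X$ can be estimated to accuracy $g$ with $\widetilde O(g^{-2})$ queries. Let $\bar X$ be $X$ clipped to $[0,2\alpha]$. Then
$$X\le\bar X+\sum_{g\in\{2\alpha,4\alpha,\dots\},\ g\le1}g\,\mathbf 1\{X>g\},$$
and the sum has at most $\Lambda$ terms.

For each $g$, draw $\widetilde O(g/\varepsilon)$ successors and estimate $X$ at each of them to accuracy $g/8$. Reject if some estimate exceeds $3g/4$. This costs $\widetilde O(\varepsilon^{-2})$ queries, and it rejects if $g\,\mathbb P(X>g)>\varepsilon/(4\Lambda)$. On $\mathfrak F$ it does not reject, because $0\le X\le\alpha\le g/2$.

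Next, compute an estimate $\widehat q_a$ of $r'_{(1,s_1,a)}+1/2+\mathbb E\bar X$ to accuracy $\varepsilon/8$. It suffices to evaluate $\widetilde O(\alpha^2/\varepsilon^2)=\widetilde O(1)$ successors, so this also costs $\widetilde O(\varepsilon^{-2})$ queries. Finally, compute an estimate $\widehat V$ of $V'^{\pi_1}$ to accuracy $\varepsilon/8$ from rollouts.

Accept if no check has rejected for either first action and $\max_a\widehat q_a\le\widehat V+\varepsilon/4$. Outside the error events, the test accepts on $\mathfrak F$, where $\bar X=X$. On any $\mathcal M'$, acceptance implies
$$V'^\star\le\max_a\widehat q_a+\frac\varepsilon8+\frac\varepsilon4\le V'^{\pi_1}+\varepsilon.$$

Return $\pi_1$ on acceptance, and otherwise simulate SPREAD with risk $\delta/2$. This algorithm is $(\varepsilon,\delta)$-PAC and uses $\widetilde O(\varepsilon^{-2})$ queries in expectation on every MDP of $\mathfrak F$. ∎
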